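# Descent Methods for Most Convex Functions and a Characterization of Superreflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a continuous descent method can fail to minimize a convex function for any reason other than the smallness of its vector field. On a superreflexive Banach space, the answer is negative for most (in the sense of Baire category) convex functions which are bounded on bounded sets, provided that the field is Lipschitz on bounded sets. On any other Banach space, every coercive continuous convex function with a minimizer admits a field of this kind which fails without being small. For fields which are only locally Lipschitz, the dividing line is finite dimensionality.

*Key words and phrases.* Convex function, descent method, generic property, Lipschitz vector field, superreflexive space.

## 1. Introduction

Aizicovici, Reich and Zaslavski [1, 2] fix a convex function on a Banach space and prove that most descent methods minimize it. The vector fields in [1] are Lipschitz on bounded sets, while those in [2] are only locally Lipschitz. Neither paper identifies the exceptional methods.

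One cause of failure is evident: the field may vanish, or nearly vanish, far above the minimal level. There can be others. For $f(x)=\|x\|^2$ in the Euclidean plane, the rotation field vanishes only at the minimizer and never decreases $f$. We ask whether this second kind of failure is itself exceptional. *Is it true, for most convex functions, that every descent method which does not stall converges?* The answer depends on the geometry of the space, and it separates the fields of [1] from those of [2].

Let $(X,\|\cdot\|)$ be a nonzero real Banach space. Write $B(x,r)$ for a closed ball and $B(r)=B(0,r)$. For a continuous convex function $f:X\to\mathbb R$, put
$$f^0(x,u)=\lim_{h\to0^+}[f(x+hu)-f(x)]/h .$$
As in [2], we consider the conditions

C(i) $f(x)\to\infty$ as $\|x\|\to\infty$;

C(ii) $f$ attains its infimum at some point $\bar x$.

Let $\mathcal A(f)$ be the set of locally Lipschitz maps $V:X\to X$ which are bounded on bounded sets and satisfy $f^0(x,Vx)\le0$ for all $x$. Let $\mathcal L(f)$ consist of those $V\in\mathcal A(f)$ which are Lipschitz on bounded sets. The function $f$ is nonincreasing along each solution of $x'=Vx$. Under C(i) and C(ii), each initial point determines a unique bounded solution on $[0,\infty)$ [2, Proposition 2.1], called a *trajectory*.

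We call $V$ *convergent* if $f(x(t))\to\inf f$ along every trajectory, and *uniformly convergent* if this holds uniformly for $x(0)$ in each bounded set. We call $V$ *nondegenerate* if
$$\inf\{\|Vx\|:\ x\in B(r),\ f(x)\ge\inf f+\epsilon\}>0\quad\text{for all } r,\epsilon>0, \tag{1.1}$$
where $\inf\emptyset=\infty$.

Denote by $\mathcal M$ the set of convex functions on $X$ which are bounded, and hence Lipschitz, on bounded sets. With the uniformity of uniform convergence on bounded sets, $\mathcal M$ is metrizable and complete. A property holds for *most* $f\in\mathcal M$ if it holds on a countable intersection of open everywhere dense sets.

The closest earlier criterion known to us is that of Reich and Zaslavski [14]. They prove convergence for *regular* fields, for which $f^0(x,Vx)$ is bounded above by a negative constant on each of the sets in (1.1), and these fields have a $\sigma$-porous complement. An open dense set of fields with strongly convergent trajectories is obtained in [3] under additional assumptions on $f$. In contrast with regularity, (1.1) involves only the length of $Vx$, and it allows $V$ to be tangent to the level sets. For most $f$ on a superreflexive space, it turns out to describe the uniformly convergent fields in $\mathcal L(f)$ exactly.

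Several ideas in the proofs have predecessors. Gruber's theorem on closed geodesics [8] is a finite-dimensional example of a class of curves being excluded from typical convex surfaces. Uniformly convex functions and trees are used by Cepedello Boiso [4] to characterize superreflexivity by an approximation property; see also Grelier and Raja [7]. In Lemma 5.1 we use Milman's concentration argument [13], the squaring of a convex function (cf. [7, Proposition 2.9]), and the choice of a dyadic block at a random scale (cf. [5]).

The main results are stated in Section 2. Section 3 collects the classical facts we need, and Sections 4 and 5 contain the proofs.

## 2. The main results

For natural numbers $m,n$, say that $f\in\mathcal M$ has property $P(m,n)$ if there is $\delta>0$ for which the following holds:

> If $V\in\mathcal L(f)$ is bounded by $n$ and $n$-Lipschitz on $B(m+1)$, and if $x:[0,1]\to B(m)$ solves $x'=Vx$ and satisfies $f(x(0))-f(x(1))\le\delta$, then $\|Vx(0)\|\le1/n$.

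**Theorem 2.1.** *Let $X$ be superreflexive. Then most $f\in\mathcal M$ satisfy C(i), C(ii) and $P(m,n)$ for all $m,n$. For each such $f$ and every $V\in\mathcal L(f)$:*

(a) *$x'(t)\to0$ as $t\to\infty$ along every trajectory;*

(b) *$V$ is uniformly convergent if and only if it is nondegenerate.*

The next theorem shows that neither superreflexivity nor the Lipschitz condition can be dropped, whatever the function.

**Theorem 2.2.** *Let $X$ be infinite dimensional, and let $f$ be a continuous convex function satisfying C(i) and C(ii). Then there is a nondegenerate $V\in\mathcal A(f)$, Hölder continuous with exponent $1/2$ on bounded sets, which has a trajectory with*
$$\inf_{t\ge0}f(x(t))>\inf f\quad\text{and}\quad\inf_{t\ge0}\|x'(t)\|>0 .$$
*If $X$ is not superreflexive, then $V$ can be chosen in $\mathcal L(f)$.*

**Corollary 2.3.** *The following are equivalent:*

1. *$X$ is superreflexive.*
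2. *There is a continuous convex $f$ satisfying C(i) and C(ii) for which every nondegenerate $V\in\mathcal L(f)$ is convergent.*
3. *Most $f\in\mathcal M$ have all the properties listed in 2.*

*If $\mathcal L(f)$ is replaced by $\mathcal A(f)$, then each of 2 and 3 is equivalent to $\dim X<\infty$.*

The corollary follows from the two theorems, Baire's theorem, and the equality $\mathcal A(f)=\mathcal L(f)$ in finite dimensions. We do not determine what happens in infinite-dimensional superreflexive spaces for Hölder exponents strictly between $1/2$ and $1$.

## 3. Auxiliary results

**Proposition 3.1** (Enflo [6], James [9]).

(i) *A superreflexive space is reflexive and has an equivalent uniformly convex norm $\|\cdot\|_0$. The function $q=\|\cdot\|_0^2$ is uniformly convex on bounded sets (see [7, Section 4]). That is, for $R,r>0$,*
$$\inf\{q(x)+q(z)-2q(\tfrac{x+z}2):\ x,z\in B(R),\ \|x-z\|\ge r\}>0 .$$

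(ii) *If $Y$ is not superreflexive, then for each $n$ its unit ball contains points $y_1,\dots,y_n$ such that*
$$\operatorname{dist}(\operatorname{conv}\{y_1,\dots,y_k\},\operatorname{conv}\{y_{k+1},\dots,y_n\})\ge1/2,\qquad 1\le k<n .$$

We write $|\cdot|$ for the Euclidean norm. The next proposition recalls Dvoretzky's theorem [13] and the Poincaré inequality on the sphere [10].

**Proposition 3.2.** *If $Y$ is an infinite-dimensional Banach space, then for each $n$ there is a linear map $J:\mathbb R^n\to Y$ with $|\xi|/2\le\|J\xi\|\le|\xi|$. A $1$-Lipschitz function on the unit sphere of $\mathbb R^n$, $n\ge2$, has variance at most $1/(n-1)$.*

We also use Mazur's construction [11, Section 1.a].

**Proposition 3.3.** *In an infinite-dimensional Banach space, choose finite-dimensional subspaces $E_0,E_1,\dots$ successively. The first is arbitrary, and $E_k$ is arbitrary within a suitable closed subspace of finite codimension determined by its predecessors. Then $\|x_k\|\le4\|\sum_jx_j\|$ for every $k$ and every finite sum with $x_j\in E_j$.*

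Indeed, take $E_k$ in the common kernel of finitely many unit functionals which norm $E_0+\dots+E_{k-1}$ up to a factor $1+\epsilon_k$, where $\prod(1+\epsilon_k)\le2$.

## 4. Proof of Theorem 2.1

In this section $X$ is superreflexive. We first approximate a given function by a supremum of affine functions whose facets are small and uniformly exposed. We then show that a trajectory which hardly descends cannot leave the vicinity of a facet.

**Lemma 4.1.** *Let $f_0\in\mathcal M$ and $R,s>0$. There are $M\ge1$, $\sigma>0$, points $z_j\in B(R)$ and $M$-Lipschitz affine functions $\ell_j$ such that $g=\sup_j\ell_j$ belongs to $\mathcal M$, $|g-f_0|\le s$ on $B(R)$, and*
$$\ell_j(z_j)\ge\ell_i(z_j)+\sigma\quad\text{whenever } i\ne j, \tag{4.1}$$
$$x\in B(R),\ \ g(x)-\ell_j(x)\le\sigma\quad\Longrightarrow\quad\|x-z_j\|\le s. \tag{4.2}$$

*Proof.* Let $f_1=f_0+\gamma\|\cdot\|_0^2$, with $\gamma>0$ so small that $|f_1-f_0|\le s/2$ on $B(R)$. Let $M\ge1$ be a Lipschitz constant of $f_1$ on $B(R+1)$. For $z\in B(R)$, choose a continuous affine function $\ell_z\le f_1$ with $\ell_z(z)=f_1(z)$. It is $M$-Lipschitz.

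The function $f_1-\ell_z$ is nonnegative and vanishes at $z$. By Proposition 3.1(i), for each $r>0$ there is therefore $\omega(r)>0$ such that
$$f_1(x)-\ell_z(x)\ge\omega(r)\quad\text{if } x,z\in B(R),\ \|x-z\|\ge r .$$
Fix $r>0$ with $4Mr\le\min\{s,\omega(s)\}$. Let $\{z_j\}$ be a maximal subset of $B(R)$ with mutual distances at least $r$, and put $\ell_j=\ell_{z_j}$. By maximality, $f_1-2Mr\le g\le f_1$ on $B(R)$, so $|g-f_0|\le s$ there.

Take $\sigma=\min\{\omega(r),\omega(s)/4\}$. Then (4.1) holds. The hypothesis of (4.2) gives $f_1(x)-\ell_j(x)\le2Mr+\sigma<\omega(s)$, and (4.2) follows. Lemma 4.1 is proved.

**Lemma 4.2.** *Let $g$ be as in Lemma 4.1, with $R\ge m$ and $s\le1/(4n^2)$. There is $\kappa>0$ such that every $f\in\mathcal M$ with $|f-g|\le\kappa^2$ on $B(m+2)$ has property $P(m,n)$.*

*Proof.* Set
$$K=4Mn+Mn(2m+1)/\sigma,\qquad\kappa=\min\{1,\sigma\exp(-K)/5\}.$$
Let $V$ and $x(\cdot)$ be as in $P(m,n)$, with $\delta=\kappa^2$. Choose $j$ with $g(x(1))-\ell_j(x(1))\le\kappa^2$. By (4.2), $z_j\in B(m+1)$. Let $p\in X^*$ be the linear part of $\ell_j$.

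Suppose first that $y\in B(m+1)$ satisfies
$$\ell_j(y)\ge\ell_i(y)+\kappa\quad\text{for all } i\ne j. \tag{4.3}$$
Put $h=\kappa/(2Mn)$ and $\tilde y=y-hVy$. Since $\|\tilde y-y\|\le\kappa/(2M)$, we have $\tilde y\in B(m+2)$, and $g=\ell_j$ at both $y$ and $\tilde y$. Convexity and the inequality $f^0(y,Vy)\le0$ give $f(\tilde y)\ge f(y)$. Hence $h\langle p,Vy\rangle=g(y)-g(\tilde y)\le2\kappa^2$, that is,
$$\langle p,Vy\rangle\le4Mn\kappa. \tag{4.4}$$

Now let $w\in B(m)$ be arbitrary. Put
$$D(w)=g(w)-\ell_j(w),\qquad\theta=\min\{1,(D(w)+\kappa)/\sigma\},\qquad y=(1-\theta)w+\theta z_j .$$
By (4.1), $\ell_j(y)-\ell_i(y)\ge\theta\sigma-(1-\theta)D(w)\ge\kappa$ for $i\ne j$, so (4.3) holds. Also $\|y-w\|\le(2m+1)\theta$. Thus (4.4) and the Lipschitz condition on $V$ yield
$$\langle p,Vw\rangle\le K(D(w)+\kappa),\qquad w\in B(m). \tag{4.5}$$

For $t\in[0,1]$ we have
$$g(x(t))\le f(x(0))+\kappa^2\le f(x(1))+2\kappa^2\le\ell_j(x(1))+4\kappa^2 .$$
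Consequently the function $\psi(t)=\ell_j(x(1))-\ell_j(x(t))+5\kappa$ satisfies $\psi(t)\ge D(x(t))+\kappa$. By (4.5), $\psi'\ge-K\psi$, and therefore
$$D(x(t))\le\psi(t)\le\exp(K)\psi(1)=5\kappa\exp(K)\le\sigma,\qquad t\in[0,1].$$
By (4.2), $\|x(t)-x(0)\|\le2s$ on $[0,1]$. It follows that
$$\|Vx(0)\|\le\|x(1)-x(0)\|+\int_0^1\|Vx(t)-Vx(0)\|\,dt\le2s+2ns\le1/n .$$
Lemma 4.2 is proved.

**Completion of the proof of Theorem 2.1.** By Lemmata 4.1 and 4.2, the set of functions with property $P(m,n)$ has dense interior in $\mathcal M$.

A function $f\in\mathcal M$ satisfies C(i) if and only if $\inf_{\|x\|=r}f(x)>f(0)$ for some $r>0$. This condition is open. It is also dense, as one sees by adding $k\max\{0,\|x\|-R\}$ with $R$, and then $k$, large. Since $X$ is reflexive, C(i) implies C(ii). This proves the first assertion.

Fix $f$ with these properties and $V\in\mathcal L(f)$, and let $r>0$. All trajectories starting in $B(r)$ remain in some ball $B(m)$. For all large $n$, the field $V$ is bounded by $n$ and $n$-Lipschitz on $B(m+1)$. Since $f(x(t))-f(x(t+1))\to0$, property $P(m,n)$ gives $\limsup_{t\to\infty}\|x'(t)\|\le1/n$. This proves (a).

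Suppose that $V$ is nondegenerate, and let $\epsilon>0$. Take $n$ so large that, in addition, $\|Vx\|>1/n$ whenever $x\in B(m)$ and $f(x)\ge\inf f+\epsilon$. By $P(m,n)$, the inequality $f(x(t))\ge\inf f+\epsilon$ implies $f(x(t+1))<f(x(t))-\delta$. Hence $f(x(t))<\inf f+\epsilon$ for all $t\ge2+(\sup_{B(r)}f-\inf f)/\delta$. Thus $V$ is uniformly convergent.

Conversely, let $V$ be uniformly convergent. Choose $t_0>0$ with $f(x(t_0))\le\inf f+\epsilon/2$ whenever $x(0)\in B(r)$. Let $L>0$ be a common Lipschitz constant of $f$ and $V$ on $B(m)$. If $x(0)\in B(r)$ and $f(x(0))\ge\inf f+\epsilon$, then Gronwall's inequality gives
$$\epsilon/2\le L\|x(t_0)-x(0)\|\le Lt_0\exp(Lt_0)\|Vx(0)\| .$$
Thus $V$ is nondegenerate, and the proof of Theorem 2.1 is complete.

## 5. Proof of Theorem 2.2

In this section $X$ is infinite dimensional. The trajectory we construct rotates around circles on which $f$ is almost constant, while passing ever more slowly from one circle to the next.

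Put $\xi(t)=(1,\cos t,\sin t)\in\mathbb R^3$ and $\beta(t)=(1+t)^{-2}$. We treat two cases together.

- *Case H:* $X$ is superreflexive. Put $\alpha=1/2$ and $S=\{\xi(t):t\in\mathbb R\}$.
- *Case L:* $X$ is not superreflexive. Put $\alpha=1$ and $S=\{1\}\times[-2,2]^2$.

A *frame* is a linear map $T:\mathbb R^3\to X$ with $|\eta|/400\le\|T\eta\|\le|\eta|$ for all $\eta$.

**Lemma 5.1.** *Let $Y\subset X$ be a closed subspace of finite codimension, and let $\delta>0$. There are a finite-dimensional subspace $E\subset Y$ and a random frame $T:\mathbb R^3\to E$ such that*
$$\mathbb E\,|G(T\eta)-G(T\tilde\eta)|\le\delta$$
*for all $\eta,\tilde\eta\in S$ and all convex $1$-Lipschitz functions $G$ on $X$.*

*Proof.* In Case H, take $J:\mathbb R^n\to Y$ from Proposition 3.2. Let $T$ be the restriction of $JO$ to $\mathbb R^3\subset\mathbb R^n$, where $O$ is a Haar-distributed orthogonal matrix. For $\eta\in S$, the vector $O\eta$ is uniformly distributed on the sphere of radius $\sqrt2$. So the expectation is at most $2\sqrt{2/(n-1)}$, and it suffices to take $n$ large.

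In Case L, the space $Y$ is not superreflexive. Take $y_1,\dots,y_{2^n}$ as in Proposition 3.1(ii). Choose $j\in\{0,\dots,n-1\}$ uniformly, and then choose uniformly one of the $2^j$ dyadic blocks of indices of length $2^{n-j}$. Let $w$ be the average of the $y_i$ over this block, and let $w\pm u$ be the averages over its two halves. Then $w,w\pm u\in B(1)$ and $1/4\le\|u\|\le1$.

Given $G$, put $H=G-G(0)+1$, so that $0\le H\le2$ on $B(1)$. Put $a_\pm=H(w\pm u)-H(w)$. Convexity gives $a_++a_-\ge0$, and so
$$\tfrac12H(w+u)^2+\tfrac12H(w-u)^2-H(w)^2\ge\tfrac12(a_+^2+a_-^2).$$
The expectation of the left side telescopes in $j$ and is at most $4/n$. Convexity also gives $|H(w+su)-H(w)|\le\max\{|a_+|,|a_-|\}$ for $|s|\le1$. Hence
$$\mathbb E\,|G(w+su)-G(w)|\le\sqrt{8/n},\qquad|s|\le1. \tag{5.1}$$

Apply Proposition 3.3 in $Y$. Let $E_0$ carry this random pair $(w,u)$, let $E_1$ carry an independent pair $(\hat w,\hat u)$ constructed in the same way, and let $E_2$ be spanned by a unit vector $b$. Define
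$$T\eta=\tfrac14\big[\eta_0(w+\hat w+b)+\tfrac12\eta_1u+\tfrac12\eta_2\hat u\big].$$
Clearly $\|T\eta\|\le|\eta|$. Proposition 3.3 gives $|\eta_0|\le16\|T\eta\|$, and then $|\eta_1|,|\eta_2|\le256\|T\eta\|$. Thus $T$ is a frame.

Apply (5.1) to each pair, conditionally on the other. This bounds the expectation in the lemma by $4\sqrt{8/n}$, which is at most $\delta$ for large $n$. Lemma 5.1 is proved.

In the next three lemmata, $F:X\to\mathbb R$ is convex and $1$-Lipschitz, and $e\in X$ satisfies
$$F(y+se)\ge F(y)+s,\qquad y\in X,\ s\ge0. \tag{5.2}$$
Put $N=\|e\|\ge1$. Every subgradient $p$ of $F$ satisfies $\|p\|\le1$ and $1\le\langle p,e\rangle\le N$.

**Lemma 5.2.** *Let $\epsilon_k>0$, $k=0,1,\dots$. There are frames $T_0,T_1,\dots$ such that*
$$|\eta_k|\le1600\,\Big\|re+\sum_jT_j\eta_j\Big\| \tag{5.3}$$
*for all $k$, all $r\in\mathbb R$ and all finite sums with $\eta_j\in\mathbb R^3$, and*
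$$\Big|F\Big(re+\sum_{i=0}^2\nu_iT_{k+i}\eta\Big)-F\Big(re+\sum_{i=0}^2\nu_iT_{k+i}\tilde\eta\Big)\Big|\le\epsilon_k \tag{5.4}$$
*for all $k\ge0$, $|r|\le28N$, $\nu\in[-2,2]^3$ and $\eta,\tilde\eta\in S$.*

*Proof.* The left side of (5.4) is a Lipschitz function of $(r,\nu,\eta,\tilde\eta)$ on a compact set, with a constant independent of the frames. Hence there is a finite set $Q_k$ of parameters, independent of the frames, such that the bound $\epsilon_k/2$ on $Q_k$ implies (5.4). Choose $\delta_k>0$ with
$$12\,|Q_k|\max\{\delta_k,\delta_{k+1},\delta_{k+2}\}\le2^{-k-2}\epsilon_k\quad\text{for all }k .$$

Use Proposition 3.3 with $E_0=\mathbb Re$. By Lemma 5.1, we may choose $E_{k+1}$ to carry a random frame $T_k$ with accuracy $\delta_k$, and we take these frames independent. Then (5.3) always holds.

Fix the parameters in (5.4) and replace $\eta$ by $\tilde\eta$ in one summand at a time, conditioning on the other frames. Since $y\mapsto F(z+\nu_iy)/2$ is convex and $1$-Lipschitz for every $z$, the left side has expectation at most $2(\delta_k+\delta_{k+1}+\delta_{k+2})$. By Markov's inequality, the probability that it exceeds $\epsilon_k/2$ somewhere on $Q_k$ is at most $2^{-k-2}$. These probabilities add up to at most $1/2$, and Lemma 5.2 follows.

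The next lemma shows that a slow curve can be corrected in the direction $e$ so that $F$ decreases along it by only a bounded amount. No smoothness of $F$ is needed.

**Lemma 5.3.** *Let $z:[0,\infty)\to X$ be of class $C^1$ and piecewise $C^2$, with*
$$\|z\|\le2,\qquad\|z'(t)\|\le3/(1+t),\qquad\|z''(t)\|\le9\beta(t).$$
*There is a real function $\rho$ with Lipschitz derivative such that $|\rho|\le24N$, $|\rho'(t)|\le4/(1+t)$, and $\zeta=z+\rho e$ satisfies*
$$F(\zeta(t)+\zeta'(t))=F(\zeta(t))-\beta(t),\qquad t\ge0. \tag{5.5}$$

*Proof.* The expression
$$F(z(t)+z'(t)+(r+s)e)-F(z(t)+re)+\beta(t)$$
is Lipschitz in $(t,r,s)$. By (5.2), it increases in $s$ at rate at least one. At $s=0$ its absolute value is at most $4/(1+t)$. So it has a unique zero $s=\Phi(t,r)$, the function $\Phi$ is Lipschitz, and $|\Phi(t,r)|\le4/(1+t)$.

Let $\rho$ solve $\rho'=\Phi(t,\rho)$, $\rho(0)=0$. Then $\rho'$ is Lipschitz and (5.5) holds. It remains to bound $\rho$.

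Put $\phi=F\circ\zeta$, and let $t>0$ be a point where $\phi'$, $\rho''$ and $z''$ exist. By convexity and (5.5), $\phi'(t)\le-\beta(t)<0$. Let $p$ be a subgradient of $F$ at $\zeta(t)+\zeta'(t)$. Then $\langle p,\zeta'(t)\rangle\ge-\beta(t)$.

The function $F(\zeta+\zeta')-\langle p,\zeta+\zeta'\rangle$ has a minimum at $t$. Differentiating it and using (5.5), we obtain
$$\rho''\langle p,e\rangle=\phi'-\beta'-\langle p,\zeta'\rangle-\langle p,z''\rangle\le\phi'+12\beta .$$
Since $1\le\langle p,e\rangle\le N$ and $\phi'<0$, it follows that $\rho''\le\phi'/N+12\beta$ almost everywhere. Integration gives
$$0\le\phi(0)-\phi(t)\le N(12+\rho'(0)-\rho'(t))\le20N .$$
Finally, by (5.2),
$$|\rho(t)|\le|\phi(t)-F(z(t))|\le20N+|F(z(0))-F(z(t))|\le24N .$$
Lemma 5.3 is proved.

**Lemma 5.4.** *There are a $C^1$ curve $x:[0,\infty)\to B(26N^2)$ with closed range $\Gamma$, a bounded Lipschitz map $U:X\to X$, and constants $c,C>0$ such that $x'(t)=Ux(t)$, $\|x'(t)\|\ge c$, and*
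$$F^0(y,Uy)\le C\|y-x(t)\|^\alpha-\beta(t)/2,\qquad y\in X,\ t\ge0. \tag{5.6}$$

*Proof. Step 1: the curve.* Take the frames of Lemma 5.2 with $\sqrt{\epsilon_k}=\exp(-2k-2)/8$. For $\tau\ge0$ and $k=0,1,\dots$, put
$$\lambda_k(\tau)=\int_\tau^{\tau+1}\max\{0,1-|s-k|\}\,ds .$$
These functions are nonnegative, of class $C^1$ and piecewise $C^2$. They satisfy
$$\sum_k\lambda_k=1,\quad\sum_kk\lambda_k(\tau)=\tau+\tfrac12,\quad|\lambda_k'|\le1,\quad\sum_k|\lambda_k'|\le2,\quad\sum_k|\lambda_k''|\le4 .$$
Moreover, $\lambda_k$ and $\lambda_k'$ vanish outside $(k-2,k+1)$. For $\tau\in[k,k+1]$, only the indices $k,k+1,k+2$ contribute.

Set
$$\tau(t)=\log(1+t),\qquad A(t)=\sum_k\lambda_k(\tau(t))T_k .$$
Then $\|A\|\le1$, $\|A'\|\le2/(1+t)$ and $\|A''\|\le6\beta$. Lemma 5.3 therefore applies to $z(t)=A(t)\xi(0)$ and provides $\rho$ and $\zeta$. Define
$$x(t)=\rho(t)e+A(t)\xi(t).$$
We have $\|x(t)\|\le26N^2$ and
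$$x'(t)=\rho'(t)e+\sum_kT_kb_k(t),\qquad b_k=\lambda_k(\tau)\xi'+\tau'\lambda_k'(\tau)\xi. \tag{5.7}$$
At each time some $\lambda_k(\tau)$ is at least $1/3$. Since $\xi'$ is a unit vector orthogonal to $\xi$, (5.3) gives $\|x'(t)\|\ge c:=1/4800$.

*Step 2: the descent estimate.* Fix $t$, and choose $k$ with $\tau(t)\in[k,k+1]$. Omitting the argument $t$, write $x'=v_1+v_2$, where $v_1=\rho'e+A'\xi$ and $v_2=A\xi'$. For $y,v\in X$ and $h>0$, convexity and the Lipschitz condition give
$$F^0(y,v)\le\big[F(x+hv)-F(x)+2\|y-x\|\big]/h. \tag{5.8}$$

We have $x+v_1=(\rho+\rho')e+(A+A')\xi$, and $\zeta+\zeta'$ is the same expression with $\xi(0)$ in place of $\xi$. Using (5.5) and two applications of (5.4), we get $F(x+v_1)\le F(x)-\beta+2\epsilon_k$. Hence
$$F^0(y,v_1)\le2\|y-x\|+2\epsilon_k-\beta .$$

In Case L we have $\xi+\xi'\in S$, so $F(x+v_2)\le F(x)+\epsilon_k$ by (5.4). We then use (5.8) with $h=1$.

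In Case H we have $|\xi(t+h)-\xi(t)-h\xi'(t)|\le h^2/2$, so $F(x+hv_2)\le F(x)+\epsilon_k+h^2/2$ by (5.4). We then use (5.8) with $h=2\sqrt{\|y-x\|+\epsilon_k}$.

In both cases,
$$F^0(y,v_2)\le2\|y-x\|^\alpha+2\sqrt{\epsilon_k}.$$
Since $F^0(y,\cdot)$ is sublinear and $4\sqrt{\epsilon_k}\le\beta(t)/2$, we conclude that
$$F^0(y,x'(t))\le2\|y-x(t)\|+2\|y-x(t)\|^\alpha-\beta(t)/2. \tag{5.9}$$

*Step 3: the curve is embedded.* Put
$$\Delta(s,t)=|\xi(t)-\xi(s)|+\min\{1,|\tau(t)-\tau(s)|\},\qquad D=1600\|x(t)-x(s)\| .$$
We claim that
$$\Delta(s,t)\le44D. \tag{5.10}$$
By (5.3), $|\lambda_j(\tau(t))\xi(t)-\lambda_j(\tau(s))\xi(s)|\le D$ for every $j$. The first coordinate gives $|\lambda_j(\tau(t))-\lambda_j(\tau(s))|\le D$. Choose $k$ with $\lambda_k(\tau(t))\ge1/3$. Then
$$|\xi(t)-\xi(s)|\le3(1+\sqrt2)D\le8D .$$

If $|\tau(t)-\tau(s)|\ge3$, then $\lambda_k(\tau(s))=0$, and so $D\ge1/3$. Otherwise we use the identity
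$$\tau(t)-\tau(s)=\sum_j(j-k)\big[\lambda_j(\tau(t))-\lambda_j(\tau(s))\big].$$
It has at most six nonzero terms, each with $|j-k|\le6$, so $|\tau(t)-\tau(s)|\le36D$. This proves (5.10). In particular, $x$ is injective and $\Gamma$ is closed.

*Step 4: extension of the velocity.* We show that $\rho'$ and the $b_k$ are Lipschitz with respect to $\Delta$, uniformly in $k$. This is clear for $\lambda_k(\tau)\xi'$, because $|\xi'(t)-\xi'(s)|=|\xi(t)-\xi(s)|$.

The functions $\rho'$ and $\tau'\lambda_k'(\tau)\xi$ are Lipschitz in $t$ and are $O(1/(1+t))$, uniformly in $k$. For $0<t-s\le1$ we have $\Delta(s,t)\ge(t-s)/2$. For $t-s\ge1$ we have $\Delta(s,t)\ge1/(2+s)$. These two bounds prove the assertion.

By (5.10), we may regard $\rho'$ and $b_k$ as uniformly bounded, uniformly Lipschitz functions on $\Gamma$. Apply McShane's theorem [12] to each coordinate and truncate. This gives extensions $r:X\to\mathbb R$ and $\tilde b_k:X\to\mathbb R^3$, again with uniform bounds and Lipschitz constants.

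Let $\Gamma_k=\{x(t):|\tau(t)-k|\le2\}$. Then $\tilde b_k=0$ on $\Gamma\setminus\Gamma_k$. By (5.10), there is $d>0$ such that $\operatorname{dist}(\Gamma_k,\Gamma_l)\ge3d$ whenever $|k-l|\ge5$. Define
$$Uy=r(y)e+\sum_k\max\{0,1-\operatorname{dist}(y,\Gamma_k)/d\}\,T_k\tilde b_k(y).$$
At most five terms of the sum are nonzero at any point. Hence $U$ is bounded and Lipschitz, and $Ux(t)=x'(t)$ by (5.7).

If $C$ is large, then (5.6) follows from (5.9) when $\|y-x(t)\|\le1$, and from the boundedness of $U$ otherwise. Lemma 5.4 is proved.

**Completion of the proof of Theorem 2.2.** We first normalize $f$. Choose $a\in X$ with $\omega=f(a)-f(\bar x)>0$. Choose $M,r_0>0$ such that $f$ is $M$-Lipschitz on $B(a,2r_0)$ and $Mr_0\le\omega/4$. If $y\in B(a,r_0)$ and $p\in\partial f(y)$, then
$$\|p\|\le M,\qquad f(y)-f(\bar x)\ge3\omega/4,\qquad\langle p,a-\bar x\rangle\ge f(y)-f(\bar x)-Mr_0\ge\omega/2 .$$
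Put $e=2M(a-\bar x)/\omega$, $N=\|e\|$, $R=26N^2+2$ and $\theta=r_0/R$.

The assertion of the theorem is invariant under translations and dilations of the variable, and under multiplication of $f$ by a positive constant. We may therefore replace $f$ by $y\mapsto f(a+\theta y)/(M\theta)$. We keep the vector $e$, and again denote a minimizer by $\bar x$. Now there is $\gamma>0$ such that
$$\|p\|\le1,\quad\langle p,e\rangle\ge1,\quad f(y)\ge f(\bar x)+\gamma\qquad\text{for } y\in B(R),\ p\in\partial f(y). \tag{5.11}$$

Let $F$ be the supremum of the affine functions $f(y)+\langle p,\cdot-y\rangle$ with $y,p$ as in (5.11). It is convex and $1$-Lipschitz, satisfies (5.2), and equals $f$ on $B(R)$. Take $x,\Gamma,U,c,C$ from Lemma 5.4. Enlarging $C$, we may assume that $C\ge1$ and $\operatorname{Lip}(U)\,C^{-1/\alpha}\le c/2$. Define
$$\mu(y)=\inf_{t\ge0}\max\{0,\ C\|y-x(t)\|^\alpha-\beta(t)/2\},$$
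$$\chi(y)=\min\{1,\max\{0,R-\|y\|\}\},$$
$$Vy=\chi(y)Uy+\frac2\gamma\,\mu(y)(\bar x-y).$$

The function $\mu$ is $\alpha$-Hölder. It vanishes in a neighborhood of each point of $\Gamma$, and it is locally Lipschitz outside the closed set $\Gamma$. Hence $V$ is locally Lipschitz, and it is bounded and $\alpha$-Hölder on bounded sets. In Case L it is Lipschitz, and so also $1/2$-Hölder, on bounded sets.

By (5.6), $F^0(y,Uy)\le\mu(y)$. By convexity, $f^0(y,\bar x-y)\le f(\bar x)-f(y)$. Together with (5.11), these inequalities give
$$f^0(y,Vy)\le-\mu(y)\quad\text{if }\|y\|<R. \tag{5.12}$$
If $\|y\|\ge R$, then $\chi(y)=0$ and $f^0(y,Vy)\le0$. Thus $V\in\mathcal A(f)$, and $V\in\mathcal L(f)$ in Case L.

Since $V=U$ on $\Gamma$, the curve $x$ is a trajectory of $V$. It satisfies $\|x'(t)\|\ge c$ and $f(x(t))\ge\inf f+\gamma$ for all $t\ge0$.

It remains to check that $V$ is nondegenerate. Choose $\mu_0\in(0,1/2)$ with $2\mu_0(\|\bar x\|+R)/\gamma\le c/4$. There are three cases.

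- If $\mu(y)\le\mu_0$, then $\|y-x(t)\|\le C^{-1/\alpha}\le1$ for some $t$. Hence $\chi(y)=1$ and $\|Uy\|\ge c/2$, so that $\|Vy\|\ge c/4$.
- If $\mu(y)>\mu_0$ and $\|y\|<R$, then $\|Vy\|\ge\mu_0$ by (5.11) and (5.12).
- If $\mu(y)>\mu_0$ and $\|y\|\ge R$, then $\|Vy\|\ge2\mu_0\|y-\bar x\|/\gamma$.

Since $f$ is continuous at $\bar x$, the quantity $\|y-\bar x\|$ is bounded away from zero on each set $\{f\ge\inf f+\epsilon\}$. Therefore (1.1) holds, and the proof of Theorem 2.2 is complete.
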